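# Counting Modes Without Identifying Them: The Optimal Sample Size for Randomly Switched Linear Systems with Many Modes and Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of modes of a switched system is usually estimated by fitting models of increasing size. This paper determines how many data points the count itself requires. We consider one trajectory of a well-conditioned switched ARX system with $d$ parameters per mode, at least half of them input coefficients. The input is white and Gaussian, and the hidden switching is i.i.d. with every mode having probability at least $1/K$, where $K\ge d^6$ is large. The modes are at least $\Delta$ apart, where $\Delta\le1/K$ is polynomially small, and the noise is at most $\Delta/K^{1+\eta}$ for a fixed $\eta>0$. For $1/K\le\varepsilon\le1/100$, we prove that the minimax sample size for counting the modes with error below $\varepsilon K$ has order

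$$KD\min\{1,\ D/\log K\},\qquad D=d+\log(1/\varepsilon).$$

Determining $K$ parameter vectors takes at least $Kd$ data points. For fixed $\varepsilon$, counting is therefore asymptotically cheaper than identification exactly when $d=o(\log K)$. When $d=o(\sqrt{\log K})$, a record of length $o(K)$ is enough. The lower bound holds for every estimator, even without noise.

*Keywords:* Switched systems, System identification, Model selection, Sample complexity.

## 1. Introduction

A switched linear system produces each output with one of several linear subsystems, called modes. In the identification problem, the parameters, the active mode and the number of modes are all unknown [13]. The number of modes is the hardest of these to validate, since adding a mode never worsens the fit.

Existing methods obtain this number together with the parameters. The algebraic method looks for the lowest degree of a polynomial that vanishes on the data [20], and the approach was extended to large noisy records in [10]. Bounded-error and sparse methods look for few modes that meet an error threshold [3, 2]. An optimization method for errors-in-variables models is given in [8]. Massucci, Lauer and Gilson [15] singled out the number of modes as a central open issue and proposed to select it by minimizing a generalization bound. Further bounds of this kind appear in [16]. These works do not determine how long a record must be before the modes can be counted, or whether they must be identified first.

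This paper answers both questions for systems with many modes, i.i.d. switching and small noise. We find the minimax sample size up to constant factors, jointly in the bound $K$ on the number of modes, the dimension $d$ and the accuracy $\varepsilon$. At fixed accuracy it has order $Kd^2/\log K$ for $d\le\log K$, and order $Kd$ for $\log K\le d\le K^{1/6}$. When $d=o(\log K)$, one can thus count $K$ modes from a record in which almost all of them contribute fewer equations than they have parameters.

The closest earlier results concern *observed* modes. Counting is then the estimation of the support size of a distribution. Valiant and Valiant [19] showed that order $K/\log K$ samples are necessary and sufficient, and Wu and Yang [21] found the dependence on $\varepsilon$. The gap between learning a model and assessing its size or accuracy is also studied in [11, 4, 5], and Gassiat and Naulet [7] treat the order of separated Gaussian location mixtures.

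Hidden modes raise two further difficulties. First, any $d$ points in general position fit a linear model, so a mode can be recognized only after more than $d$ activations. The estimators of [19, 21] rely on the symbols seen once, twice and so on, and these counts are now unavailable. Second, a mode with few activations still leaves correlations in the outputs. A lower bound must show that these cannot be accumulated over all modes, although the regressors overlap in time.

We follow [21] in using polynomial weights for the upper bound and moment-matched priors for the lower bound. The missing counts lead to incomplete polynomials in the sense of Lorentz [14]. The correlations are controlled by an averaging argument related to the subadditivity of Fisher information in [12], and by a second moment computation of the kind used for phase retrieval in [17].

*Paper Organization:* Section 2 states the problem and recalls two points of comparison. Section 3 gives the main theorem, the estimator and the lower bound. Section 4 concludes. The main proofs are in the appendices.

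*Notation:* Vectors are bold, $\|\cdot\|$ is the Euclidean norm and $[n]=\{1,\dots,n\}$. Logarithms are natural. TV, KL and $\chi^2$ denote the total variation distance and the Kullback–Leibler and chi-square divergences. Terms $o(1)$ tend to zero as $K\to\infty$, uniformly over the systems and parameters allowed by the statement at hand.

## 2. Preliminaries

Section 2.1 defines the problem. Section 2.2 describes the limit met by methods based on fitting, and Section 2.3 recalls the case of observed modes.

### 2.1. Switched linear systems

As in [15], we consider single-input single-output systems

$$y_t=\boldsymbol w_{r_t}^T\boldsymbol x_t+e_t,\qquad \boldsymbol x_t=[-y_{t-1},\dots,-y_{t-n_a},u_{t-1},\dots,u_{t-n_b}]^T, \tag{1}$$

with known orders $n_a\ge0$ and $n_b\ge1$, dimension $d=n_a+n_b$, and hidden mode $r_t\in[C]$. The recursion starts at time $1-d$, with earlier outputs set to zero.

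The regressor $\boldsymbol x_t$ is an affine function of the inputs. Let $G_t$ be the $d\times d$ matrix of the coefficients of $u_{t-1},\dots,u_{t-d}$ in this function. It depends only on the recently active modes.

**Definition 1.** *Fix $\kappa\ge2$ and $\eta\in(0,1]$. For an integer $K$ and $\Delta\in[K^{-\kappa},1]$, the class $\mathcal S$ consists of the systems (1) with the following properties.*

- **(A1)** *The inputs $(u_t)_{t\in\mathbb Z}$ are i.i.d. standard Gaussian and independent of $(\mathbf r,\mathbf e)$. The modes $r_t$ are i.i.d., with $\pi_j=\mathbb P(r_t=j)\ge1/K$ for all $j\in[C]$.*
- **(A2)** *$\|\boldsymbol w_j\|\le\kappa$ for all $j$, and $\|\boldsymbol w_j-\boldsymbol w_k\|\ge\Delta$ for $j\ne k$.*
- **(A3)** *Almost surely, for all $t\ge1$, the singular values of $G_t$ are at least $1/\kappa$ and $\mathbb E[\|\boldsymbol x_t\|^2\mid\mathbf r,\mathbf e]\le\kappa^2d$.*
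- **(A4)** *$|e_t|\le\sigma:=\Delta K^{-1-\eta}$ for all $t$.*

Assumption (A1) implies $C\le K$. Some lower bound on the $\pi_j$ is needed, since an arbitrarily rare mode cannot be detected. Assumption (A3) expresses reachability and stability, and holds automatically when $n_a=0$. The noise may be biased, correlated and mode-dependent.

**Problem 1.** *Given $((\boldsymbol x_t,y_t))_{1\le t\le n}$ and the constants defining $\mathcal S$, compute a possibly randomized estimate $\hat C$ such that*

$$\mathbb P\{|\hat C-C|<\varepsilon K\}\ge0.9\quad\text{for every system in }\mathcal S. \tag{2}$$

We write $n^*$ for the smallest $n$ at which this is possible. The choice $\varepsilon=1/K$ asks for an error below one mode.

### 2.2. Counting by fitting

The switching loss of a model $(\boldsymbol v_j)_{j\in[C]}$ at time $t$ is $\min_j|y_t-\boldsymbol v_j^T\boldsymbol x_t|$, or its square.

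**Proposition 1.** *Under (A1), almost surely, some model with $\lceil n/n_b\rceil$ modes has zero loss on all the data. Hence, with unconstrained parameters, the following rules return at most $\lceil n/n_b\rceil$: the smallest $C$ that meets an error threshold, and any minimizer of the optimal empirical loss plus a strictly increasing function of $C$.*

*Proof.* Cut the record into blocks of at most $n_b$ consecutive times. The Hankel matrix of the inputs of each block almost surely has full row rank, so one mode interpolates the block. ∎

On a system with $K$ modes, such rules need order $Kn_b$ data points. More generally, at most $n/d$ modes are active $d$ times or more, and the equations of the other modes do not determine their parameters.

### 2.3. Counting observed modes

**Theorem 1** (Wu and Yang [21]). *Consider discrete distributions whose nonzero masses are at least $1/K$, and let $1/K\le\varepsilon\le1/100$. Up to absolute constant factors, $K\log^2(1/\varepsilon)/\log K$ i.i.d. samples are necessary and sufficient to estimate the support size with error below $\varepsilon K$ with probability $0.9$.*

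## 3. The optimal sample size for the number of modes

Section 3.1 states the main result. It follows from the upper bound of Section 3.2 and the lower bound of Section 3.3. Throughout,

$$D=d+\log(1/\varepsilon),\qquad \Gamma(x)=Kx\min\{1,\ x/\log K\}.$$

### 3.1. Main result

**Theorem 2.** *There are positive constants $c_1,c_2,K_0$, depending only on $\kappa$ and $\eta$, with the following property. If $n_a\le n_b$, $K\ge\max\{K_0,d^6\}$, $K^{-\kappa}\le\Delta\le1/K$ and $1/K\le\varepsilon\le1/100$, then*

$$c_1\Gamma(D)\le n^*\le c_2\Gamma(D).$$

*Proof.* Combine Theorems 3 and 4 below, using $d\le2n_b$ and $\Gamma(2x)\le4\Gamma(x)$. ∎

For fixed $\varepsilon$, this gives the following orders of magnitude.

| Task | $d\le\log K$ | $\log K\le d\le K^{1/6}$ |
|---|---|---|
| Counting observed modes | $K/\log K$ | $K/\log K$ |
| Counting hidden modes | $Kd^2/\log K$ | $Kd$ |
| Rules of Proposition 1 | at least $Kd$ | at least $Kd$ |

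Hiding the modes multiplies the sample size by $d^2$, until the cost $Kd$ of determining the parameters is reached. For $\varepsilon=1/K$, the sample size has order $K(d+\log K)$.

### 3.2. An optimal estimator

The estimator finds the modes that were active at least $m$ times, where $m$ has order $D$. It gives each one a weight that depends on its number of activations. These weights compensate for the modes that were not found.

For integers $m\ge1$ and $\ell\ge2$, set $L=2m\ell$, $b=8L$ and $\tau=b/\ell^2=16m/\ell$. Consider the Fejér kernel in algebraic form,

$$F(\lambda)=\prod_{i=1}^{\ell-1}\Big(1-\frac{\lambda}{b\sin^2(i\pi/\ell)}\Big),\qquad F(b\sin^2\phi)=\Big(\frac{\sin\ell\phi}{\ell\sin\phi}\Big)^2. \tag{3}$$

Let $T$ be the Taylor polynomial of degree $m-1$ of $e^\lambda F(\lambda)^{-2m}$ at zero. Define

$$H=TF^{2m},\qquad g(k)=1-H^{(k)}(0),\quad k\ge0. \tag{4}$$

**Lemma 1.** *We have $g(k)=0$ for $k<m$, $g(k)=1$ for $k>L$, and $|1-g(k)|\le e^{5L}$ for all $k$. If $N$ is Poisson with mean $\lambda\ge6\tau$, then $|\mathbb Eg(N)-1|\le2^{-m}$.*

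*Proof of Lemma 1.* See Appendix B.

The threshold $6\tau=192m^2/L$ is much smaller than $m$ when $L\gg m$. A mode can therefore have expected weight close to one even though it is very unlikely to be found.

Say that a vector $\boldsymbol w$ *fits* time $t$ if $|y_t-\boldsymbol w^T\boldsymbol x_t|\le\sigma$. Call a set of times *spaced* if its elements are pairwise at least $d$ apart. Steps 3 and 4 below are an exhaustive form of consensus fitting [6].

**Algorithm 1** (Counting the modes)

**Require:** the data and $K,\kappa,\eta,\Delta,\varepsilon$.

1. Set $m=\lceil4(\kappa+5)D/\eta\rceil$ and $\ell=\lfloor\eta\log K/(100m)\rfloor$.
2. If $\ell\ge2$, take $g$ from (4) and draw $n'$ from the Poisson law of mean $6\tau K$; return $0$ if $n'>12\tau K$. If $\ell\le1$, set $g\equiv1$ and $n'=16K\lceil m+\log K\rceil$. Keep the first $n'$ data points.
3. Call $\boldsymbol w$ a *candidate* if $\|\boldsymbol w\|\le\kappa$ and $\boldsymbol w$ fits $m$ spaced times.
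4. Link candidates at distance at most $\Delta/2$, and call the connected components *clusters*. The *size* of a cluster is the largest number of times fitted by one of its candidates.
5. **Return** the sum $\hat C$ of $g(\text{size})$ over all clusters.

**Theorem 3.** *There are $c,K_0$, depending only on $\kappa$ and $\eta$, such that for $K\ge\max\{K_0,d\}$ and $1/K\le\varepsilon<1$, Algorithm 1 satisfies (2) and uses at most $c\,\Gamma(D)$ data points.*

*Proof of Theorem 3.* See Appendix B.

This bound holds for all orders $n_a,n_b$ and all $\Delta\in[K^{-\kappa},1]$. It concerns the sample size only, and we make no claim of computational efficiency.

### 3.3. A matching lower bound

**Theorem 4.** *There are absolute constants $c,K_0>0$ such that, for $K\ge\max\{K_0,d^6\}$, $\Delta\le1/K$ and $1/K\le\varepsilon\le1/100$,*

$$n^*\ge c\,\Gamma\big(n_b+\log(1/\varepsilon)\big).$$

*This remains true if the noise and all autoregressive coefficients are known to be zero.*

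*Proof of Theorem 4.* See Appendix C.

The proof uses random modes that come in pairs, placed symmetrically around a known system. Its main step concerns the pairs that are active at most $q$ times, where $q$ is a small multiple of $n_b$. Jointly, their outputs are close in total variation to outputs produced by a new random mode at every time. Up to this error, the record reveals only the activation counts above $q$ and the total of the others. We then construct two priors that nearly agree on these statistics and have very different numbers of modes.

## 4. Conclusion

Under the conditions of Theorem 2, the sample size needed to count the modes is now known up to constant factors. At fixed accuracy, counting needs asymptotically fewer data points than identification if $d=o(\log K)$. If $\log K\le d\le K^{1/6}$, every method needs a number of data points proportional to the total number $Kd$ of parameters.

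The constants are not optimized, and the results do not describe systems with only a few modes. The condition $K\ge d^6$ comes from overlapping regressors within one pair of modes, and we do not know whether it can be removed. Other open issues are a matching lower bound when $n_a$ is much larger than $n_b$, Markovian switching, noise larger than $\Delta/K$, and algorithms whose running time is polynomial in $d$.

## Appendix A. Basic results from the literature

**Fact 1** (Bernstein–Walsh inequality [18]). If a polynomial $P$ of degree at most $L$ satisfies $|P|\le1$ on $[1,B]$, then $|P(z)|\le e^{L\gamma}$ for all complex $z$. Here $\gamma\ge0$ is defined by $\cosh\gamma=(|z-1|+|z-B|)/(B-1)$.

**Fact 2** (Gegenbauer polynomials [1]). Let $\boldsymbol z$ be uniform on the unit sphere of $\mathbb R^p$, $p\ge5$. A coordinate of $\boldsymbol z$ has density $f_p(x)=a_p(1-x^2)^{(p-3)/2}$, with $a_p\le\sqrt p$. Let $E_k$ be the orthonormal polynomials of this density, and let $P_k=E_k/E_k(1)$. For unit vectors $\boldsymbol\theta,\boldsymbol\theta'$ with inner product $\rho$,

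$$\mathbb E\big[E_k(\boldsymbol\theta^T\boldsymbol z)E_l(\boldsymbol\theta'^T\boldsymbol z)\big]=\mathbf 1_{k=l}P_k(\rho),\qquad P_k(\rho)=\mathbb E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta\big)^k,$$

where $\zeta$ has density $f_{p-1}$.

**Fact 3** (Beta law). Let $\beta$ be the squared norm of the projection of a uniform unit vector of $\mathbb R^a$ onto a fixed subspace of codimension $l<a-2$. Then $\mathbb E\beta^{-1}=(a-2)/(a-l-2)$.

**Fact 4** (Mean central limit theorem [9]). Consider a sum of independent centered variables $X_i$ with total variance $s^2$. Its Wasserstein-1 distance to $\mathcal N(0,s^2)$ is at most $\sum_i\mathbb E|X_i|^3/s^2$. By infinite divisibility, a compound Poisson variable with jumps in $[0,q]$ is therefore within distance $q$ of the Gaussian law with the same mean and variance.

## Appendix B. Proofs of Lemma 1 and Theorem 3

### B.1. Proof of Lemma 1

The polynomial $H$ has degree less than $L$, and $H(\lambda)=e^\lambda+O(\lambda^m)$ at zero. This gives the stated values of $g$. Also,

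$$1-\mathbb Eg(N)=e^{-\lambda}H(\lambda).$$

The roots of $F$ are real and at least $b\sin^2(\pi/\ell)\ge4\tau$. Thus $e^\lambda F(\lambda)^{-2m}$ has nonnegative Taylor coefficients, and its series converges at $\tau$. By (3),

$$F(\tau)=\sin^2(\ell\arcsin(1/\ell))\ge\sin^21\ge2/3.$$

Hence, for complex $\lambda$ with $|\lambda|\ge\tau$,

$$|T(\lambda)|\le(|\lambda|/\tau)^m\,T(\tau)\le e^\tau\Big(\frac{9|\lambda|}{4\tau}\Big)^m. \tag{5}$$

For real $\lambda\in[6\tau,b]$, equation (3) gives $0\le F(\lambda)\le\tau/\lambda$. Therefore $e^{-\lambda}|H(\lambda)|\le(9\tau/(4\lambda))^m\le2^{-m}$.

Now let $\lambda$ be complex with $|\lambda|\ge b$. Write $|\lambda|=b\sinh^2\phi$ and $z=\sqrt{|\lambda|/\tau}$. Then

$$|F(\lambda)|\le F(-|\lambda|)=\Big(\frac{\sinh\ell\phi}{\ell\sinh\phi}\Big)^2\le e^{2\ell\phi}\le e^{2z}.$$

Since $3z/2\le e^z$, inequality (5) yields $|H(\lambda)|\le e^{\tau+6mz}$. Here $\tau\le|\lambda|/4$ and $6mz=3L\sqrt{|\lambda|/b}\le3|\lambda|/8$, so

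$$|H(\lambda)|\le e^{5|\lambda|/8}.$$

For real $\lambda\ge b$, this gives $e^{-\lambda}|H(\lambda)|\le e^{-3L}\le2^{-m}$. Finally, Cauchy's estimate on the circle $|\lambda|=b$ gives $|H^{(k)}(0)|\le k!\,b^{-k}e^{5L}\le e^{5L}$ for $k\le L$. ∎

### B.2. Location of the candidates

In the rest of this appendix, $c$ denotes constants depending only on $\kappa$ and $\eta$, and $K$ is large.

If $\ell\ge2$, then $m\le\eta\log K/200$ and $\tau$ has order $m^2/\log K$. In this case $3\tau K\le n'\le12\tau K$ with probability $1-o(1)$. If $\ell\le1$, then $m>\eta\log K/200$. In both cases the algorithm uses at most $c\,\Gamma(D)\le cKm$ data points.

Let $N_j$ be the number of activations of mode $j$ in $[n']$, and set

$$R=\kappa\sqrt d\log K,\qquad \delta_j=\sigma K^{\eta/3}(1+N_j/m).$$

When $n'\le cKm$, assumption (A4) gives $\delta_j\le\Delta/5$.

**Lemma 2.** *Given $(\mathbf r,\mathbf e)$ and $n'\le cKm$, the following holds with probability $1-o(1)$. All $t\in[n']$ satisfy $\|\boldsymbol x_t\|\le R$, and every candidate is within distance $\delta_j$ of $\boldsymbol w_j$ for some $j$.*

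*Proof.* Conditionally, $\boldsymbol x_t$ is Gaussian. By (A3) and Gaussian concentration, $\mathbb P(\|\boldsymbol x_t\|>R)\le e^{-(\log K-1)^2/2}$. A union bound over $n'\le cK^2$ times proves the first claim.

Take a $(\sigma/R)$-net of the ball of radius $\kappa$ with at most $(3\kappa R/\sigma)^d\le K^{(\kappa+4)d}$ points. Suppose the first claim holds and a candidate violates the second. Its nearest net point $\boldsymbol v$ then satisfies $\|\boldsymbol v-\boldsymbol w_j\|\ge\delta_j/2$ for all $j$. It also satisfies

$$|(\boldsymbol v-\boldsymbol w_{r_t})^T\boldsymbol x_t|\le3\sigma \tag{6}$$

at $m$ spaced times.

Fix a net point $\boldsymbol v$ with $\|\boldsymbol v-\boldsymbol w_j\|\ge\delta_j/2$ for all $j$. Given the inputs $u_s$ with $s<t-d$, the inner product in (6) is Gaussian with standard deviation at least $\|\boldsymbol v-\boldsymbol w_{r_t}\|/\kappa$. So (6) has conditional probability at most $\alpha_t=3\kappa\sigma/\|\boldsymbol v-\boldsymbol w_{r_t}\|$.

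At most one mode is at distance less than $\Delta/2$ from $\boldsymbol v$. Therefore

$$\sum_t\alpha_t\le\max_j\frac{6\kappa\sigma N_j}{\delta_j}+\frac{6\kappa\sigma n'}{\Delta}\le c\,mK^{-\eta/3}.$$

By successive conditioning, (6) holds at some $m$ spaced times with probability at most $(\sum_t\alpha_t)^m/m!\le K^{-\eta m/4}$. Since $\eta m/4\ge(\kappa+5)d$, a union bound over the net completes the proof. ∎

On the event of Lemma 2, two candidates are linked exactly when they are near the same mode. Distinct clusters thus correspond to distinct modes. Moreover, $\boldsymbol w_j$ is itself a candidate whenever mode $j$ has $m$ spaced activations.

### B.3. Proof of Theorem 3

**Case $\ell\le1$.** Cut the record into blocks of length $K\ge d$ and keep every other block. This leaves $M=8\lceil m+\log K\rceil$ blocks. Each contains a given mode with probability at least $1-1/e$, independently of the others.

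By Hoeffding's inequality, that mode appears in fewer than $M/8$ of the blocks with probability at most $e^{-M/2}\le K^{-4}$. Hence, with probability $1-o(1)$, every mode has $m$ spaced activations and $\hat C=C$.

**Case $\ell\ge2$.** Here $d$, $m$ and $L$ are at most $\log K$. Also $e^{5L}\le K^{\eta/10}$ and $\varepsilon\ge e^{-m}\ge K^{-\eta/200}$.

Define the $N_j$ from the untruncated Poisson variable $n'$. They are independent Poisson variables with means $6\tau K\pi_j\ge6\tau$. By Lemma 1, the statistic $S=\sum_jg(N_j)$ satisfies

$$|\mathbb ES-C|\le K2^{-m}\le\varepsilon K/4,\qquad \operatorname{Var}S\le K^{1+\eta/5}=o(\varepsilon^2K^2). \tag{7}$$

It remains to compare $\hat C$ with $S$. We work on the event of Lemma 2, with $3\tau K\le n'\le12\tau K$. Call mode $j$ *faulty* if one of the following holds:

1. $N_j\ge m$, but the mode has no $m$ spaced activations.
2. $N_j\le L$, and a candidate near $\boldsymbol w_j$ fits a time $t$ with $r_t\ne j$.

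A mode that is not faulty contributes exactly $g(N_j)$ to $\hat C$. Indeed, it has no cluster if $N_j<m$, a cluster of size $N_j$ if $m\le N_j\le L$, and a cluster of size above $L$ if $N_j>L$.

The first fault requires $N_j<md$ and two activations less than $d$ apart. Given $n'$ and $N_j$, the activation times form a uniform subset of $[n']$. So this fault has probability at most $(md)^2d/(n'-1)\le K^{-1+o(1)}$.

The second fault requires a time $t$ with $r_t\ne j$ and

$$|(\boldsymbol w_j-\boldsymbol w_{r_t})^T\boldsymbol x_t|\le2\sigma+\sigma K^{\eta/3}(1+L)R.$$

This inner product is conditionally Gaussian with standard deviation at least $\Delta/\kappa$. A union bound over $t$ gives probability at most $K^{-2\eta/3+o(1)}$.

The expected number of faulty modes on our event is therefore at most $K^{1-\eta/2}$. Each changes the sum by at most $4K^{\eta/10}$. Since $K^{1-2\eta/5}=o(\varepsilon K)$, Markov's inequality gives $|\hat C-S|\le\varepsilon K/4$ with probability $1-o(1)$. Together with (7) and Chebyshev's inequality, this proves (2). ∎

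## Appendix C. Proof of Theorem 4

Write $p=n_b$. In this appendix $c$ denotes absolute constants, and $L$ and $\lambda$ are defined anew. A record of $n$ data points contains $n+n_a$ outputs. Since $n_a\le K^{1/6}$ and $\Gamma(x+x')\le4\max\{\Gamma(x),\Gamma(x')\}$, it suffices to prove

$$n^*+n_a\ge c\,\Gamma(\log(1/\varepsilon)), \tag{8}$$

$$n^*+n_a\ge c\,\Gamma(p). \tag{9}$$

For (8), consider the $K$ possible modes $y_t=(1+j/K)u_{t-p}$, $j\in[K]$. They satisfy (A2)–(A4). Take a sample from a distribution as in Theorem 1, assign distinct uniformly random labels in $[K]$ to its distinct symbols, and simulate the system. A solution of Problem 1 then estimates the support size, so Theorem 1 gives (8).

Inequality (8) implies (9) for bounded $p$. We may therefore assume that $q=\lfloor c_0p\rfloor\ge7$, where the absolute constant $c_0\le1/8$ is chosen in Section C.4. Set

$$L=\max\{q,\lceil10\log K\rceil\},\qquad B=1+\frac{100L^2}{q^2},\qquad \lambda=\frac{L}{20B}.$$

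Then $q^2/(2020L)\le\lambda\le q/2000$, and $\lambda K$ has order $\Gamma(p)$.

### C.1. Two laws for the mode weights

**Lemma 3.** *There are probability measures $\xi_+,\xi_-$ on $[1,B]$ whose moments of orders $1$ and $q,\dots,L-1$ agree, and for which $\int x^{-1}\,d(\xi_+-\xi_-)\ge1/10$.*

*Proof.* Let $\mathcal P$ be the span of $1,x,x^q,\dots,x^{L-1}$. We first show that $1/x$ is at uniform distance at least $1/20$ from $\mathcal P$ on $[1,B]$.

Suppose that $P(x)=\sum_kb_kx^k\in\mathcal P$ is closer. Then $|P|\le2$ on $[1,B]$. For $|z|\le24$, Fact 1 applies with $\cosh\gamma\le1+50/(B-1)$, so that $\gamma\le q/L$. Hence $|b_k|\le2e^q24^{-k}$, and

$$\sum_{k\ge q}|b_k|3^k\le3\cdot2^{-q}<1/40.$$

The quadratic $A(x)=1-b_0x-b_1x^2$ thus satisfies $|A(x)|\le3x/40$ at $x=1,2,3$. This contradicts

$$1=A(0)=3A(1)-3A(2)+A(3),$$

whose right side is at most $36/40$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ with $|\xi|([1,B])=2$ that annihilates $\mathcal P$ and satisfies $\int x^{-1}d\xi\ge1/10$. Since $\xi$ annihilates constants, its positive and negative parts are probability measures. ∎

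### C.2. The information in one rarely active pair

Let $\boldsymbol X_t=[u_{t-p},\dots,u_{t-1}]^T$ and $\boldsymbol z_t=\boldsymbol X_t/\|\boldsymbol X_t\|$. Let $\boldsymbol\theta$ be uniform on the unit sphere of $\mathbb R^p$ and independent of the input $\mathbf u$.

Fix a finite partition of $[0,1]$ into intervals of positive length, and let $V_t$ be the interval containing $|\boldsymbol\theta^T\boldsymbol z_t|$. By rotation invariance, the law $Q$ of $V_t$ given $\mathbf u$ does not depend on $\mathbf u$ or $t$. For a set $T$ of times and $t\notin T$, define

$$\chi(t,T)=\mathbb E\,\chi^2\big(\mathrm{law}(V_t\mid\mathbf u,(V_s)_{s\in T})\,\big\|\,Q\big).$$

**Lemma 4.** *Let $l<q$ and $N\ge128q^2p^4$. If $(t,T)$ is uniform among the pairs with $T\subset[N]$, $|T|=l$ and $t\in[N]\setminus T$, then $\mathbb E\chi(t,T)\le c/p$. The constant does not depend on the partition or on $c_0$.*

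*Proof.* Sort the times in $T\cup\{t\}$, and let $k$ be the number of consecutive gaps smaller than $p$.

**Disjoint regressors ($k=0$).** The vectors $\boldsymbol z_s$ are then independent and uniform. For unit vectors $\boldsymbol\theta,\boldsymbol\theta'$ with inner product $\rho$, set

$$\Phi(\rho)=\sum_A\frac{\mathbb P(|\boldsymbol\theta^T\boldsymbol z|\in A,\ |\boldsymbol\theta'^T\boldsymbol z|\in A)}{Q(A)},$$

where $A$ ranges over the partition. The functions $\mathbf 1_{|x|\in A}/\sqrt{Q(A)}$ are even and orthonormal. Bessel's inequality and Facts 2 and 3 give

$$\Phi(\rho)\le\sum_{j\ge0}|P_{2j}(\rho)|\le\mathbb E\frac1{(1-\rho^2)(1-\zeta^2)}=\frac{p-3}{(p-4)(1-\rho^2)}=:\Psi(\rho).$$

Let $\mathbb E_0$ refer to the law under which the $V_s$ are i.i.d. with law $Q$ and independent of the $\boldsymbol z_s$. Let $\Lambda$ be the density of the true law of $(\boldsymbol z_s,V_s)_{s\in T}$ with respect to this law. Write $\langle\cdot\rangle$ for the average over two independent draws $\boldsymbol\theta,\boldsymbol\theta'$ from the posterior given these data.

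After averaging over $\boldsymbol z_t$, the divergence in the definition of $\chi(t,T)$ equals $\langle\Phi-1\rangle$. By the Cauchy–Schwarz and Jensen inequalities,

$$\chi(t,T)\le\mathbb E_0[\Lambda\langle\Psi-1\rangle]\le\big(\mathbb E_0[\Lambda^2\langle(\Psi-1)^2\rangle]\big)^{1/2}=\Big(\int\Phi^l(\Psi-1)^2f_p\,d\rho\Big)^{1/2}.$$

The equality follows by writing out the two posteriors, whose normalizations cancel $\Lambda^2$. Since $l<p/8$ and $p\ge56$, the last integral is at most

$$c\sqrt p\int\Big(\rho^2+\frac1{p-4}\Big)^2e^{-p\rho^2/4}\,d\rho\le\frac c{p^2}.$$

Thus $\chi(t,T)\le c/p$ when $k=0$.

**Overlapping regressors ($k\ge1$).** Fix the input. Let $\mathcal V$ be the span of $(\boldsymbol X_s)_{s\in T}$, and let $\delta$ be the distance from $\boldsymbol z_t$ to $\mathcal V$. By data processing, we may replace $V_t$ by $Y=\boldsymbol\theta^T\boldsymbol z_t$, and $(V_s)_{s\in T}$ by the projection $\boldsymbol a$ of $\boldsymbol\theta$ onto $\mathcal V$.

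The conditional density of $Y$ given $\boldsymbol a$ is at most $\sqrt p/(\delta\sqrt{1-\|\boldsymbol a\|^2})$. Projecting $\boldsymbol\theta$ onto the orthogonal complement of $\mathcal V+\mathbb R\boldsymbol z_t$ shows that $1-\|\boldsymbol a\|^2\ge(1-Y^2)\beta$. Here $\beta$ is independent of $Y$, and $\mathbb E\beta^{-1/2}\le2$ by Fact 3. The mean divergence given the input is therefore at most

$$\frac{\sqrt p}{\delta}\,\mathbb E\frac{\beta^{-1/2}}{f_p(Y)\sqrt{1-Y^2}}\le\frac{2\pi\sqrt p}{\delta}. \tag{10}$$

We now bound $\mathbb E\delta^{-1}$. Let $t_1<\dots<t_h$ consist of $t$ and the endpoints of the short gaps, so that $h\le\min\{2k+1,q\}$. Let $\nu$ be the volume of the parallelepiped spanned by $\boldsymbol X_{t_1},\dots,\boldsymbol X_{t_h}$.

The distance from $\boldsymbol z_t$ to the span of the other $h-1$ of these vectors is at least $\nu/\prod_i\|\boldsymbol X_{t_i}\|$. The remaining regressors are i.i.d. Gaussian and independent of these $h$ vectors. Fact 3 then gives

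$$\mathbb E\delta^{-1}\le2\,\mathbb E\Big[\nu^{-1}\prod_i\|\boldsymbol X_{t_i}\|\Big].$$

Form the matrix with rows $\boldsymbol X_{t_i}^T$. For each $a\in[4]$, consider its minor on the columns $a,a+4,\dots,a+4(h-1)$. The time index of the entries increases strictly along every row and column. Taking successive Schur complements, this minor equals

$$\prod_{i=1}^h(u_{s(i,a)}-\varphi_{i,a}),\qquad s(i,a)=t_i-p-1+4(i-1)+a,$$

where $\varphi_{i,a}$ depends only on inputs before time $s(i,a)$.

The $4h$ indices $s(i,a)$ are distinct, and $\nu$ is at least the absolute value of each minor. A standard Gaussian $u$ satisfies $\mathbb E|u-\varphi|^{-1/2}\le2$ for every real $\varphi$. Integrating from the latest index backwards gives

$$\mathbb E\nu^{-2}\le\mathbb E\prod_{i,a}|u_{s(i,a)}-\varphi_{i,a}|^{-1/2}\le16^h.$$

Hölder's inequality gives $\mathbb E\prod_i\|\boldsymbol X_{t_i}\|^2\le\mathbb E\|\boldsymbol X_1\|^{2h}\le(2p)^h$. By the Cauchy–Schwarz inequality and (10),

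$$\chi(t,T)\le4\pi\sqrt p\,(32p)^{k+1/2}.$$

**Averaging over the times.** A set of $l+1$ times with $j$ specified short gaps is determined by the lengths of those gaps and by $l+1-j$ of its elements. Hence

$$\mathbb P(k\ge j)\le(qp)^j\binom N{l+1-j}\Big/\binom N{l+1}\le(2q^2p/N)^j.$$

The cases $k\ge1$ therefore contribute at most $cp\sum_{j\ge1}(64q^2p^2/N)^j\le c/p$. ∎

### C.3. Two priors on systems

Under hypothesis $\pm$, draw weights $(U_i)$ from a Poisson process on $[1,B]$ with intensity

$$\omega_\pm(dx)=\frac K8\big(\delta_1(dx)+x^{-1}\xi_\pm(dx)\big),$$

where $\delta_1$ is the unit mass at $1$. Let $W=\sum_iU_i$. For each $i$, draw an independent uniform unit vector $\boldsymbol\theta_i\in\mathbb R^p$ and create the *pair* of noise-free modes

$$y_t=u_{t-p}+\frac{s}{2\sqrt d}\,\boldsymbol\theta_i^T\boldsymbol X_t,\qquad s\in\{-1,1\}. \tag{11}$$

Each of these two modes has probability $U_i/(2W)$.

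This system belongs to $\mathcal S$ with probability $1-o(1)$, for the following reasons.

- The mean of $W$ is $K/4$ and its variance is at most $KB/4=o(K^2)$. Thus $K/5\le W\le K/3$ with probability $1-o(1)$, which gives (A1).
- The regressor $\boldsymbol x_t$ involves only the last $d$ inputs, and $G_t$ is within operator norm $1/2$ of a signed permutation matrix. This gives (A3).
- The parameter norms are at most $3/2$. A spherical cap of Euclidean radius $x\le1$ has measure at most $x^{p-1}$. So two modes are closer than $1/K$ with probability at most $K^2(2\sqrt d/K)^{p-1}=o(1)$, which gives (A2).

The number of modes is twice a Poisson variable and has standard deviation $O(\sqrt K)$. By Lemma 3, its means under the two hypotheses differ by at least $K/40$, whereas $2\varepsilon K\le K/50$.

Given the system, draw $N$ from the Poisson law of mean $\lambda W$ and generate $N$ outputs. The activation counts $N_i$ of the pairs are then conditionally independent Poisson variables with means $\lambda U_i$. Reveal the input and the first $N'$ outputs, where $N'$ is binomial with parameters $(N,1/2)$. Let $\mathbb P_\pm$ be the law of this observation.

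With probability $1-o(1)$, we have $N'\ge\lambda K/13$ and

$$\lambda K/6\le N\le\lambda K/2. \tag{12}$$

Suppose that $n^*+n_a\le\lambda K/13$. Thresholding $\hat C$ then tests the two hypotheses with each error probability at most $0.1+o(1)$, so $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge0.8-o(1)$. To prove (9), it is therefore enough to show that

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.4+o(1). \tag{13}$$

### C.4. Erasing the rarely active pairs

Let $I=\{i:N_i\le q\}$, and let $J\subset[N]$ be the set of times at which a pair in $I$ is active. Define $\mathbb P_\pm^\circ$ like $\mathbb P_\pm$, except that (11) uses a new independent direction at every $t\in J$. We show that

$$\mathrm{TV}(\mathbb P_\pm,\mathbb P_\pm^\circ)\le0.2+o(1). \tag{14}$$

Condition on the input, the weights, $N$, $I$, $J$, and the active pairs and outputs outside $J$. In both experiments the signs of $y_t-u_{t-p}$, $t\in J$, are uniform and independent of everything else. It is thus enough to compare the absolute values.

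Let $i_t$ be the pair active at time $t$, and let $V_t$ be the interval containing $|\boldsymbol\theta_{i_t}^T\boldsymbol z_t|$ in a dyadic partition of $[0,1]$. In the modified experiment the corresponding variables have law $Q^{\otimes J}$. The chain rule and convexity give

$$\mathrm{KL}\big(\mathrm{law}((V_t)_{t\in J})\,\|\,Q^{\otimes J}\big)\le\sum_{t\in J}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V_t\mid(V_s,i_s)_{s\in J\setminus\{t\}})\,\|\,Q\big). \tag{15}$$

Let $T_{t,i}$ be the set of activation times of pair $i$ other than $t$. Under our conditioning, the $i_s$ for $s\in J$ are drawn independently from $I$ in proportion to the weights, subject to all counts being at most $q$. So, given the variables on the right of (15), the event $i_t=i$ has probability

$$\alpha_{t,i}=\frac{U_i\mathbf 1\{|T_{t,i}|<q\}}{\sum_{i'\in I}U_{i'}\mathbf 1\{|T_{t,i'}|<q\}},\qquad i\in I.$$

The conditional density of $V_t$ with respect to $Q$ is $\sum_i\alpha_{t,i}\psi_{t,i}$, where $\psi_{t,i}$ is the predictive density computed from $(V_s)_{s\in T_{t,i}}$.

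Given the input and $(i_s)_{s\ne t}$, the functions $\psi_{t,i}$ are independent across $i$, because they depend on different $\boldsymbol\theta_i$. Each has pointwise mean one. We use $\mathrm{KL}\le\chi^2$ and expand the square, and the cross terms vanish. After averaging over all conditioning variables, the divergence in (15), restricted to the event (12), is at most

$$\mathbb E\Big[\mathbf 1_{(12)}\sum_{t\in J}\sum_{i\in I}\alpha_{t,i}^2\,\chi(t,T_{t,i})\Big]. \tag{16}$$

Given the weights and the counts $(N_i)$, the activations occur in uniformly random order. The coefficient $\alpha_{t,i}$ depends only on the weights, the counts and $i_t$. Since $p\le K^{1/6}$, event (12) implies $N\ge128q^2p^4$ for large $K$. Lemma 4 therefore bounds (16) by

$$\frac cp\cdot\frac{\lambda K}2\cdot\mathbb E\min\Big\{1,\ Z^{-2}\sum_{i\in I}U_i^2\Big\},\qquad Z=\sum_iU_i\mathbf 1\{N_i<q\}.$$

The pairs coming from the term $\delta_1$ of $\omega_\pm$ contribute to $Z$ a Poisson variable of mean at least $(K/8)(1-\lambda/q)\ge K/9$. Hence $\mathbb P(Z<K/10)$ is exponentially small in $K$.

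A Poisson variable $X$ of mean $x$ satisfies $x\,\mathbb P(X\le q)=\mathbb E[X\mathbf 1_{X\le q+1}]\le q+1$. It follows that

$$\mathbb E\sum_{i\in I}U_i^2\le\frac{q+1}{\lambda}\,\mathbb EW=\frac{(q+1)K}{4\lambda}.$$

Thus (16) is at most $cq/p+o(1)\le c\,c_0+o(1)$, uniformly over the partition. Apply Pinsker's and Jensen's inequalities, and let the mesh of the partition tend to zero. This proves (14) when $c_0$ is a small enough absolute constant.

### C.5. Comparing the modified experiments

Let $M_j$ be the number of pairs with exactly $j$ activations. The $M_j$ are independent Poisson variables with means

$$\mu_j^\pm=\int e^{-\lambda x}\frac{(\lambda x)^j}{j!}\,\omega_\pm(dx).$$

Let $M=\sum_{j\le q}jM_j=|J|$, and let $M'$ be binomial with parameters $(M,1/2)$.

Keeping the first $N'$ activations has the same law as keeping each activation with probability $1/2$ and ordering the survivors at random. Consequently, $\mathbb P_\pm^\circ$ is obtained from $((M_j)_{j>q},M')$ by a random procedure that does not depend on the hypothesis. These two components are independent, and we compare them in turn.

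By Lemma 3, the moments of $\omega_+$ and $\omega_-$ agree at orders $1$, $2$ and $q+1,\dots,L$. At any order $k$ they differ by at most $KB^k$. Expanding $e^{-\lambda x}$ and using $2\lambda B=L/10$ gives

$$\sum_{j>q}j^2|\mu_j^+-\mu_j^-|\le K\sum_{k>L}k^2\frac{(2\lambda B)^k}{k!}\le K\sum_{k>L}k^2(e/10)^k=o(1). \tag{17}$$

The two laws of $(M_j)_{j>q}$ are therefore at total variation distance $o(1)$.

The full sums $\sum_jj\mu_j^\pm$ and $\sum_jj^2\mu_j^\pm$ depend only on the first two moments of $\omega_\pm$, so they agree under the two hypotheses. By (17), the means of $M$ differ by $o(1)$, and so do its variances. Fact 4 then provides a coupling with

$$\mathbb E|M^+-M^-|\le2q+o(1).$$

The term $\delta_1$ of $\omega_\pm$ ensures $\mathbb EM\ge\lambda K/9$, and $\operatorname{Var}M\le q\,\mathbb EM$. Hence $M\ge\lambda K/10$ with probability $1-o(1)$. Binomial laws with parameters $(a,1/2)$ and $(a+1,1/2)$ are at total variation distance at most $a^{-1/2}$. So the two laws of $M'$ are at distance at most

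$$\frac{cq}{\sqrt{\lambda K}}+o(1)\le c\sqrt{L/K}+o(1)=o(1).$$

We conclude that $\mathrm{TV}(\mathbb P_+^\circ,\mathbb P_-^\circ)=o(1)$. With (14), this gives (13), hence (9) and Theorem 4. ∎
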